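# A Square-Root Law for the Bias of Buffered Stochastic Gradients in State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient MCMC for a state space model estimates the score of $T$ observations from a subsequence of length $S$, padded on each side by a buffer of length $B$. If the smoothing kernels contract at rate $L$ and the complete-data gradient is Lipschitz, the bias is known to be $O((T/S)L^B)$. We show that, in root mean square under the model, it is $O(\sqrt{T/S}\,L^B)$. The proof needs no Lipschitz condition on the gradient and no mixing of the latent chain, and it allows a weaker form of contraction. For finite latent spaces we also bound the bias under an arbitrary data distribution, in terms of its relative entropy to the model. Examples show that both bounds have the right order. As a consequence, a buffer that does not grow with $T$ keeps the buffered Langevin diffusion close to the exact one.

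## 1 Introduction

State space models (SSMs) describe a time series through a latent Markov chain. Each evaluation of their likelihood gradient takes a pass over all $T$ observations, which makes gradient-based Bayesian inference expensive for long series. Stochastic gradient MCMC (SGMCMC) [18] avoids the full pass by subsampling. In an SSM, however, a subsequence cut from the data loses the information carried by its neighbors, and the resulting gradient is biased.

Ma, Foti and Fox [12] reduced this bias in hidden Markov models (HMMs) by passing messages over a buffer around the subsequence. Aicher, Ma, Foti and Fox [1] extended the method to general SSMs. Their main theorem bounds the error by $O((T/S)L^B)$ when the smoothing kernels are $L$-contractions and the complete-data gradient is Lipschitz in the latent state. For gradients that are quadratic in the state, as in linear Gaussian SSMs, they obtain $O((T/S)L^{B/2})$.

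The later bounds we know of are also linear in $T$. Aicher et al. [2] treat nonlinear log-concave models with particle filters, and their buffering bias is again $O((T/S)L^B)$. Fischer [8] bounds the error of a related banded log-likelihood by $T$ times a geometric factor. The earlier analysis of fixed-lag smoothing [15] has the same form. On the scale of the posterior the score has size $\sqrt T$, so a linear bound on the gradient bias calls for a buffer of order $\log T$.

In this work we show that the errors made on different subsequences cancel. The bias is exactly the sum of a forward and a backward martingale in the observations. This leads to four results.

1. The root-mean-square bias is $O(\sqrt{T/S}\,L^B)$. The Lipschitz condition on the gradient is replaced by a finite second moment, and the rate $L^{B/2}$ for quadratic gradients becomes $L^B$ (Theorem 1).
2. For finite latent spaces and data from any law $Q$, the mean-square bias is $O\big((T/S)L^{2B}(1+\mathrm{KL}(Q\,\|\,P_\theta))\big)$, where $P_\theta$ is the law of the data under the model (Theorem 2).
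3. Over a fixed horizon on the posterior's time scale, the buffered and exact Langevin diffusions differ by $O(L^B/\sqrt S)$ in expected total variation, uniformly in $T$ (Theorem 3).
4. The orders in the first two results are attained (Propositions 1 and 2).

The bound of [1] holds for each individual data sequence, whereas ours average over the data. Some averaging is unavoidable, because Proposition 2 exhibits data on which the linear order is attained.

Section 2 fixes the model and the estimators. Section 3 states and proves the bounds. Section 4 verifies the assumptions in standard models and gives the lower bounds. The Supplement contains the remaining proofs.

## 2 Background

### 2.1 State Space Models

Let the latent states $u_{0:T}$ take values in a Polish space, let $y=y_{1:T}$ be the observations, and let $\theta\in\mathbb R^d$. We consider models of the form

$$p(y,u\mid\theta)=p_0(u_0\mid\theta)\prod_{t=1}^T p(y_t,u_t\mid u_{t-1},\theta). \tag{1}$$

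Put $h_t=\nabla_\theta\log p(y_t,u_t\mid u_{t-1},\theta)$, with $\nabla_\theta\log p_0(u_0\mid\theta)$ added to $h_1$. Unless stated otherwise, $\theta$ is fixed and expectations are taken under (1). We write $|\cdot|$ for the Euclidean norm and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. For integers $a\le c$, $\mathbb E_{a,c}$ denotes conditional expectation given $y_{a:c}$, where indices outside $\{1,\dots,T\}$ are ignored.

We assume the usual regularity that permits differentiation under the integral. Then $\mathbb E[h_t\mid u_{0:t-1},y_{1:t-1}]=0$ for $t\ge2$, so square-integrable $h_t$ are pairwise orthogonal. Fisher's identity [6] also holds:

$$g(\theta):=\nabla\log p(\theta\mid y)=\nabla\log p(\theta)+\sum_{t=1}^T\mathbb E_{1,T}h_t .$$

### 2.2 Buffered Stochastic Gradients

Let $T=nS$. For $k\in\mathbb Z$ put $a_k=(k-1)S+1-B$ and $c_k=kS+B$. For $1\le k\le n$ let $H_k=\sum_{t=(k-1)S+1}^{kS}h_t$. The unbiased and the buffered estimators draw $k$ uniformly and return, respectively,

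$$\bar g_k=\nabla\log p(\theta)+n\,\mathbb E_{1,T}H_k,\qquad \tilde g_k=\nabla\log p(\theta)+n\,\mathbb E_{a_k,c_k}H_k .$$

The second is computed by message passing on $y_{a_k:c_k}$, started from the marginal law of the state that precedes the window. This law is $p_0$ when $p_0$ is stationary, which is the setting analyzed in [1].

The bias of the buffered estimator is

$$b=g-\frac1n\sum_{k=1}^n\tilde g_k=\sum_{k=1}^nD_k,\qquad D_k=\mathbb E_{1,T}H_k-\mathbb E_{a_k,c_k}H_k . \tag{2}$$

A smaller step size reduces the effect of subsampling noise on SGMCMC, but it does not reduce the effect of $b$ [2].

Theorem 1 of [1] assumes that the $h_t$ are $L_U$-Lipschitz in the states and that the forward and backward smoothing kernels have $L$-Lipschitz random maps, with $L<1$. It concludes that

$$|\bar g_k-\tilde g_k|\le \frac TS\cdot 2\epsilon_1L_U\,\frac{(1+L)(1-L^S)}{1-L}\,L^B, \tag{3}$$

where $\epsilon_1$ bounds a Wasserstein error at the ends of the window. Averaging over $k$ gives the same bound for $|b|$.

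## 3 Bias Bounds for the Buffered Estimator

We measure dependence by the maximal correlation $\rho(X,X')$, the supremum of $\operatorname{Corr}(f(X),f'(X'))$ over square-integrable $f,f'$. In the two assumptions below, $\Gamma\ge1$ and $L\in(0,1)$. Each inequality is required for all $1\le a\le c\le T$, all $a-1\le s\le t\le c$, and almost all $y_{a:c}$.

**Assumption 1.** Given $y_{a:c}$, we have $\rho(u_s,u_t)\le\Gamma L^{t-s}$.

**Assumption 2.** The latent space is finite. Given $y_{a:c}$, the kernels from $u_s$ to $u_t$ and from $u_t$ to $u_s$ have Dobrushin coefficients at most $\Gamma L^{t-s}$.

The contraction hypothesis of [1] is verified there uniformly in the observations. In that form it implies Assumption 1 with $\Gamma=1$ and the same $L$ (Lemma 1). On a finite space it implies Assumption 2 with $\Gamma=1$. Throughout, we write

$$\kappa=\Gamma L^{S+2B}.$$

When $\Gamma=1$, the condition $\kappa<1$ below is automatic.

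**Theorem 1.** *Suppose Assumption 1 holds and $\sigma=\max_t\|h_t\|<\infty$.*

*(a) For every $k$,*

$$\|\bar g_k-\tilde g_k\|\le \frac TS\cdot 2\Gamma\sigma\sqrt{\frac{1-L^S}{1-L}}\;L^B .$$

*(b) If $\kappa<1$, then*

$$\|b\|\le \sqrt{\frac TS}\cdot\frac{4\Gamma\sigma}{(1-\kappa)\sqrt{1-L}}\;L^B. \tag{4}$$

Part (a) is a mean-square form of (3) that needs neither $L_U$ nor $\epsilon_1$. It covers the Lipschitz and the quadratic cases of [1] at the same rate. Part (b) is our main result, and it gains a factor $\sqrt{T/S}$ over (3). For a stationary model, $\sigma$ is determined by the complete-data Fisher information of a single step and does not depend on $T$.

The next theorem allows data that do not come from the model. For $L_U>0$, let $\mathcal Y$ be the set of sequences $y$ such that, for every $t$, the values of $h_t$ over the possible pairs $(u_{t-1},u_t)$ have diameter at most $L_U$. This is the Lipschitz condition of [1] for a finite latent space.

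**Theorem 2.** *Suppose Assumption 2 holds and $\kappa<1$. Put*

$$V=\frac TS\cdot\frac{24\,\Gamma^2L_U^2}{(1-\kappa)^2(1-L)^2}\,L^{2B}.$$

*Then $\mathbb E\exp(|b|^2\mathbf 1_{\mathcal Y}/V)\le2$. For every probability law $Q$ of the data,*

$$\mathbb E_Q\big[|b|^2\mathbf 1_{\mathcal Y}\big]\le V\,\big(\log2+\mathrm{KL}(Q\,\|\,P_\theta)\big). \tag{5}$$

No stationarity or mixing is asked of $Q$. The bound has smaller order than (3) whenever $\mathrm{KL}(Q\,\|\,P_\theta)=o(T/S)$.

The idea that local approximations to the score behave like a centered sum goes back to Rydén's split-data likelihood [17]. Andrieu, Doucet and Tadić [3] studied that unbuffered method in general SSMs. Such arguments use ergodicity of the underlying process to make distant blocks nearly independent. Our assumptions concern only the chain conditioned on the data, so that route is not available.

We proceed instead by alternating projections, whose rate is governed by the angle between two subspaces [4]. The splitting into forward and backward martingales is in the spirit of Lyons and Zheng [11], and the expansion by lags is McLeish's [13].

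Section 3.1 relates contraction to Assumption 1. Section 3.2 bounds the influence of observations outside a window. Section 3.3 constructs the martingales, and Section 3.4 proves the theorems. Section 3.5 applies them to the sampler.

### 3.1 From Contraction to Correlation

Call the kernel from $X$ to $X'$ *$L$-Lipschitz* if, for every bounded Lipschitz $f$, the function $x\mapsto\mathbb E[f(X')\mid X=x]$ has Lipschitz constant at most $L\operatorname{Lip}(f)$. This holds whenever the kernel has an $L$-Lipschitz random map.

**Lemma 1.** *Let $X,X'$ take values in Polish metric spaces. If the kernel from $X$ to $X'$ is $L_f$-Lipschitz and the kernel from $X'$ to $X$ is $L_b$-Lipschitz, then $\rho(X,X')\le\sqrt{L_fL_b}$.*

The lemma combines two known principles. Wasserstein contraction of a reversible chain implies a spectral gap [14, 9], and maximal correlation governs the two-component Gibbs sampler [10].

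Maximal correlation is submultiplicative along a Markov chain, because the conditional expectation operators compose. Suppose, then, that the one-step smoothing kernels of every window have constants $L_f$ and $L_b$ with $L_fL_b<1$. Assumption 1 follows with $\Gamma=1$ and $L=\sqrt{L_fL_b}$. In particular, one of the two kernels may be expanding.

### 3.2 Influence of Observations Outside a Window

To prove both theorems at once, we use a seminorm $[Z]_{a,c}$ that measures how far a function $Z$ of $y$ is from being determined by $y_{a:c}$.

* **Case I.** The hypotheses of Theorem 1 hold. Put $[Z]_{a,c}=\|Z-\mathbb E_{a,c}Z\|$ and
$$K=\Gamma\sigma\sqrt{(1+L)(1-L^S)/(1-L)}.$$
* **Case II.** Assumption 2 holds. The $h_t$ are any bounded functions of $(u_{t-1},u_t,y_t)$ whose values, for each $y_t$, have diameter at most $L_U$. Let $[Z]_{a,c}$ be the essential supremum of the diameter of the support of the law of $Z$ given $y_{a:c}$. Put
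$$K=\Gamma L_U(1-L^S)/(1-L).$$

In both cases $[Z]_{a,c}$ is unchanged when a function of $y_{a:c}$ is added to $Z$, and it does not increase when the window is enlarged. In Case II we also have $|Z-\mathbb E_{a,c}Z|\le[Z]_{a,c}$ almost surely.

**Lemma 2.** *If $a\le(k-1)S+1$ and $c\ge kS$, then*

$$[\mathbb E_{a,T}H_k]_{a,c}\le KL^{c-kS},\qquad [\mathbb E_{1,c}H_k]_{a,c}\le KL^{(k-1)S+1-a}.$$

The next lemma says that a window nearly separates the observations on its left from those on its right.

**Lemma 3.** *Let the window $[a,c]$ meet $[1,T]$. If $F$ is a square-integrable function of $y_{1:c}$ and $G$ is a square-integrable function of $y_{a:T}$, then*

$$[\mathbb E_{a,T}F]_{a,c}\le\Gamma L^{c-a+1}[F]_{a,c},\qquad [\mathbb E_{1,c}G]_{a,c}\le\Gamma L^{c-a+1}[G]_{a,c}.$$

We also need an elementary inequality.

**Lemma 4.** *Let $0<r<1$ and $x_j\ge0$. If $\sum_{l\ge j}x_l^2\le A^2r^{2j}$ for all $j\ge0$, then for $1\le N\le\infty$,*

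$$\sum_{j<N}x_j\le A\sqrt{(1+r)(1-r^N)/(1-r)}.$$

### 3.3 Forward and Backward Martingales

The error $D_k$ is centered given its own window. In general it is centered neither given $y_{1:c_k}$ nor given $y_{a_k:T}$, so the $D_k$ are not martingale differences in either direction. We therefore project onto these two sets of observations in turn. Let $D_k^0=D_k$ and

$$D_k^{i+1}=\begin{cases}\mathbb E_{a_k,T}D_k^i,& i\text{ even},\\ \mathbb E_{1,c_k}D_k^i,& i\text{ odd}.\end{cases}$$

For $j\ge0$ define

$$d_k^{i,j}=\begin{cases}(\mathbb E_{a_{k-j-1},T}-\mathbb E_{a_{k-j},T})D_k^i,& i\text{ even},\\ (\mathbb E_{1,c_{k+j+1}}-\mathbb E_{1,c_{k+j}})D_k^i,& i\text{ odd},\end{cases}\qquad M^{i,j}=\sum_{k=1}^nd_k^{i,j}.$$

For fixed $i$ and $j$, the variables $d_k^{i,j}$ are martingale differences in $k$. They run forward when $i$ is odd and backward when $i$ is even.

**Lemma 5.** *Let $\kappa<1$. Put $A_0=KL^B$ and $A_i=\kappa^{i-1}KL^B$ for $i\ge1$. Then $b=\sum_{i\ge0}\sum_{j\ge0}M^{i,j}$ in $L^2$. Moreover,*

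$$\text{Case I: }\ \sum_{l\ge j}\|d_k^{i,l}\|^2\le A_i^2L^{2jS};\qquad\text{Case II: }\ |d_k^{i,j}|\le A_iL^{jS}\ \text{ a.s.}$$

*Proof.* We claim that, for all $j\ge0$,

$$\begin{aligned}
[D_k^0]_{a_{k-j},T}&\le A_0L^{jS},\\
[D_k^i]_{a_k,c_{k+j}}&\le A_iL^{jS}&&(i\text{ odd}),\\
[D_k^i]_{a_{k-j},c_k}&\le A_iL^{jS}&&(i\ge2\text{ even}).
\end{aligned} \tag{6}$$

Up to a function of $y_{a_k:c_k}$, $D_k^0$ equals $\mathbb E_{1,T}H_k$ and $D_k^1$ equals $\mathbb E_{a_k,T}H_k$. The cases $i=0$ and $i=1$ are therefore Lemma 2.

Let $i\ge2$ be even. Then $D_k^i=\mathbb E_{1,c_k}D_k^{i-1}$, and $D_k^{i-1}$ is a function of $y_{a_k:T}$, hence of $y_{a_{k-j}:T}$. The window $[a_{k-j},c_k]$ has length $S+2B+jS$. Lemma 3, monotonicity in the window, and the induction hypothesis give

$$[D_k^i]_{a_{k-j},c_k}\le\kappa L^{jS}[D_k^{i-1}]_{a_{k-j},c_k}\le\kappa L^{jS}[D_k^{i-1}]_{a_k,c_k}\le\kappa L^{jS}A_{i-1}.$$

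For odd $i\ge3$, apply the other half of Lemma 3 on $[a_k,c_{k+j}]$ in the same way. This proves (6).

By the tower property, $\mathbb E_{a_k,c_k}D_k^i=0$ for every $i$. Thus (6) with $j=0$ gives $\|D_k^i\|\le A_i$ for $i\ge1$, which tends to zero. The sum over $j$ has finitely many nonzero terms and telescopes to $\sum_jd_k^{i,j}=D_k^i-D_k^{i+1}$. Summing over $i$ and $k$ gives the expansion of $b$.

Finally, let $i$ be odd and put $Z=D_k^i-\mathbb E_{1,c_{k+j}}D_k^i$. Enlarging the window in (6) gives $[D_k^i]_{1,c_{k+j}}\le A_iL^{jS}$. In Case I, $Z=\sum_{l\ge j}d_k^{i,l}$ is an orthogonal sum whose norm is this seminorm. In Case II, $d_k^{i,j}=\mathbb E_{1,c_{k+j+1}}Z$, and $|Z|$ is bounded by this seminorm. For even $i$, use the window $[a_{k-j},T]$ instead. ∎

### 3.4 Proof of Main Theorems

We will use the bound

$$\sum_{i\ge0}A_i=KL^B\Big(1+\frac1{1-\kappa}\Big)\le\frac{2KL^B}{1-\kappa}. \tag{7}$$

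*Proof of Theorem 1.* For (a), write

$$D_k=(\mathbb E_{1,T}-\mathbb E_{a_k,T})H_k+(\mathbb E_{a_k,T}-\mathbb E_{a_k,c_k})H_k .$$

The two terms are orthogonal, and each has norm at most $KL^B$ by Lemma 2. Hence $\|\bar g_k-\tilde g_k\|=n\|D_k\|\le\sqrt2\,nKL^B$. Now use $1+L\le2$.

For (b), orthogonality in $k$ and Lemma 5 give

$$\sum_{l\ge j}\|M^{i,l}\|^2=\sum_{k=1}^n\sum_{l\ge j}\|d_k^{i,l}\|^2\le nA_i^2L^{2jS}.$$

By Lemma 4 with $r=L^S$, we have $\sum_j\|M^{i,j}\|\le A_i\sqrt{n(1+L^S)/(1-L^S)}$. Sum over $i$, use (7), and substitute the value of $K$:

$$\|b\|\le\frac{2\Gamma\sigma L^B}{1-\kappa}\sqrt{\frac{n(1+L)(1+L^S)}{1-L}}\le\frac{4\Gamma\sigma L^B}{1-\kappa}\sqrt{\frac n{1-L}}.\qquad∎$$

*Proof of Theorem 2.* Replace $h_t$ by $h_t-\mathbb E[h_t\mid y_t]$ if its values at the observed $y_t$ have diameter at most $L_U$, and by zero otherwise. We are now in Case II. The resulting sum $b'$ in (2) equals $b$ on $\mathcal Y$, because every window contains the observations of its own block.

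We use the following inequality of Pinelis [16, Theorem 3.5]. If $M$ is a sum of Hilbert-space-valued martingale differences bounded by constants whose squares sum to $w$, then $\Pr(|M|\ge x)\le2e^{-x^2/(2w)}$. Integrating the tail gives $\mathbb Ee^{|M|^2/(6w)}\le2$.

Consider the Orlicz norm $\|M\|_\psi=\inf\{v>0:\mathbb Ee^{|M|^2/v^2}\le2\}$. Lemma 5 yields $\|M^{i,j}\|_\psi\le\sqrt{6n}\,A_iL^{jS}$. By the triangle inequality and (7),

$$\|b'\|_\psi\le\frac{\sqrt{6n}}{1-L^S}\cdot\frac{2KL^B}{1-\kappa}=\sqrt V .$$

This proves the first assertion. For (5), apply the entropy inequality $\mathbb E_Qf\le\mathrm{KL}(Q\,\|\,P_\theta)+\log\mathbb Ee^f$ to $f=|b|^2\mathbf 1_{\mathcal Y}/V$. ∎

#### 3.4.1 Relaxations of Assumptions

*Data from another law, general latent space.* Let $\beta$ be the right side of (4), and let $x>1$. Chebyshev's inequality gives $P_\theta(|b|>x\beta)\le x^{-2}$. Data processing applied to this event then gives

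$$Q(|b|>x\beta)\le\frac{\mathrm{KL}(Q\,\|\,P_\theta)+\log2}{2\log x}.$$

Take $Q=P_{\theta^*}$. The relative entropy is at most its complete-data counterpart, which in a smooth stationary model is $O(T|\theta-\theta^*|^2)$. So at any $\theta$ within $O(T^{-1/2})$ of the true value, the bias is of order $\sqrt{T/S}\,L^B$ in probability.

*Sliding subsequences.* Suppose the first index of the subsequence is uniform on $\{2-S,\dots,T\}$. Set $h_t=0$ outside $[1,T]$, and weight each term by its inverse inclusion probability. The bias is then the average of the sums (2) over $S$ shifted partitions, each with at most $n+1$ blocks. The same proofs give Theorems 1(b) and 2 with $T/S$ replaced by $n+1$.

*Initialization.* Stationarity is used only to make the marginal law at the start of each window available. Starting from that law is essential to our argument, since it is what makes $D_k$ centered.

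### 3.5 Effect on the Sampler

As the step size tends to zero, stochastic gradient Langevin dynamics with $\bar g$ and with $\tilde g$ become, respectively,

$$d\theta_r=\tfrac1Tg(\theta_r)\,dr+\sqrt{2/T}\,dW_r,\qquad d\tilde\theta_r=\tfrac1T(g-b)(\tilde\theta_r)\,dr+\sqrt{2/T}\,dW_r .$$

Time is scaled so that a posterior of width $T^{-1/2}$ is traversed in time of order one.

Let $\Theta_0$ be a bounded open set. Assume that, for almost every $y$, the functions $\log p(\theta\mid y)$ and $b(\theta)$ are $C^2$ on a neighborhood of its closure. Start both diffusions from a law $\nu_y\le m\,p(\cdot\mid y)$, where $m$ is a constant, and stop them on leaving $\Theta_0$. Let $\mathbb P_y$ and $\tilde{\mathbb P}_y$ be their path laws on $[0,s]$.

**Theorem 3.** *Suppose the hypotheses of Theorem 1(b) hold on $\Theta_0$ with common constants $\Gamma,L,\sigma$. Let $p(y)=\int p(y\mid\theta)p(\theta)\,d\theta$. Then*

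$$\int\mathrm{KL}(\mathbb P_y\,\|\,\tilde{\mathbb P}_y)\,p(y)\,dy\le\frac{4ms\,\Gamma^2\sigma^2}{(1-\kappa)^2(1-L)}\cdot\frac{L^{2B}}S .$$

*Proof.* We compare the path laws by Girsanov's theorem, as in [7]. Let $\zeta$ be the exit time of $\theta_r$. The drifts are bounded on $\Theta_0$, so

$$\mathrm{KL}(\mathbb P_y\,\|\,\tilde{\mathbb P}_y)=\frac1{4T}\int_0^s\mathbb E_{\mathbb P_y}\big[|b(\theta_r)|^2\mathbf 1_{r<\zeta}\big]\,dr .$$

Choose a $C^2$ function $\psi$ that equals $\log p(\cdot\mid y)$ on $\Theta_0$ and equals $-|\theta|^2$ outside a compact set. The diffusion with drift $\nabla\psi/T$ and the same noise preserves the measure $e^\psi d\theta$, and it agrees with $\theta_r$ before $\zeta$. The restriction of $\nu_y$ to $\Theta_0$ is at most $me^\psi d\theta$. Hence the law of $\theta_r$ on $\{r<\zeta\}$ is at most $m\,p(\cdot\mid y)$ on $\Theta_0$.

Since $p(\theta\mid y)p(y)=p(y\mid\theta)p(\theta)$, the quantity to be bounded is at most

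$$\frac{ms}{4T}\int_{\Theta_0}\Big(\int|b(\theta)|^2p(y\mid\theta)\,dy\Big)p(\theta)\,d\theta .$$

Apply (4) to the inner integral. ∎

By Pinsker's inequality, the expected total variation distance is $O(\sqrt{ms/S}\,L^B)$. For fixed $m$ and $s$, accuracy $\varepsilon$ thus needs only $B=O(\log(1/\varepsilon))$, whatever the length of the series. Inserting (3) in the same calculation would cost a further factor $\sqrt{T/S}$.

## 4 Example Models

### 4.1 Finite HMMs

Suppose the transition matrix satisfies the strong mixing condition $\sigma^-\mu(z')\le\Pi_{z,z'}\le\sigma^+\mu(z')$ for some probability vector $\mu$ and constants $0<\sigma^-<\sigma^+$. Both one-step smoothing kernels then have Dobrushin coefficient at most $1-\sigma^-/\sigma^+$ [6, Section 4.3].

Assumption 2 therefore holds with $\Gamma=1$ and $L=1-\sigma^-/\sigma^+$, the constant used in [1]. Lemma 1, applied with the discrete metric, gives Assumption 1. For Gaussian emissions $\sigma$ is finite, although the constant $L_U$ in (3) grows with the largest observation.

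### 4.2 Gaussian Dynamics with Log-Concave Emissions

Let $u_t=\Phi u_{t-1}+\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ and $\Phi\neq0$ has spectral radius less than one. Start the chain from its stationary law $\mathcal N(0,\Sigma_\infty)$.

**Lemma 6.** *If $p(y_t\mid u_t,\theta)$ is positive and log-concave in $u_t$, then Assumption 1 holds with*

$$\Gamma=1,\qquad L=\frac{\lambda}{\sqrt{1+\lambda^2}},\qquad\lambda=\big\|\Sigma^{-1/2}\Phi\,\Sigma_\infty^{1/2}\big\|_{\mathrm{op}} .$$

Log-concavity was used to obtain Wasserstein contraction by Whiteley [19] and in [2]. Lemma 1 lets us use different metrics for the two states of a pair, so no condition on $\|\Phi\|_{\mathrm{op}}$ is needed.

Theorem 1 thus applies to every stable linear Gaussian SSM with nondegenerate noise. Whenever the contraction constants computed in [1] are smaller, they may be used instead.

It also applies to the stochastic volatility model $y_t\sim\mathcal N(0,\tau^2e^{u_t})$, with $L=|\Phi|$. There the score for $\tau$ contains $y_t^2e^{-u_t}$. This term is Lipschitz in neither $u_t$ nor $u_t^2$, but it has finite variance.

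### 4.3 Models Attaining the Bounds

Fix $\phi\in(0,1)$ and $\alpha\in(0,1/2]$. Let $u_0$ and all $v_t,\xi_t,\eta_t$ be independent standard normals, and set

$$u_t=\phi u_{t-1}+\sqrt{1-\phi^2}\,\big(\sqrt\alpha\,v_t+\sqrt{1-\alpha}\,\xi_t\big),\qquad z_t=\theta u_{t-1}+\eta_t,\qquad y_t=(v_t,z_t).$$

**Proposition 1.** *At $\theta=0$ we have $\sigma=1$, and Assumption 1 holds with $L=\phi$ and $\Gamma=(1-\alpha)^{-1/2}$. The one-step smoothing kernels are contractions with constant $\phi/(1-\alpha(1-\phi^2))$. Moreover,*

$$\lim_{n\to\infty}\frac{\|b\|^2}{n}=\lim_{n\to\infty}\|D_n\|^2=\alpha\,\phi^{2B}\,\frac{1-\phi^{2S}}{1-\phi^2}.$$

With $\alpha=1/2$, this shows that Theorem 1(a) is sharp up to a universal constant. So is Theorem 1(b) whenever $L^S\le1/2$, including its dependence on $1-L$. Taking $\alpha$ small shows that the rate $L^B$ cannot be replaced by a faster geometric rate under the one-step hypothesis of [1] either.

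For Theorem 2, take $u_t,v_t,z_t\in\{\pm1\}$, with $u_0$ and the $v_t$ independent and uniform. Given the past and $v_t$, let $u_t$ and $z_t$ be independent with means $\phi u_{t-1}+\frac{1-\phi}2v_t$ and $\theta u_{t-1}$. Again let $y_t=(v_t,z_t)$. Let $n'$ be the number of blocks with $a_k\ge2$, so that $n'\ge n-\lceil(B+1)/S\rceil$.

**Proposition 2.** *At $\theta=0$, Assumption 2 holds with $L=\phi$ and $\Gamma=4/3$, and every sequence lies in $\mathcal Y$ with $L_U=2$. For each $\varepsilon\in[0,1]$ there is a law $Q$ such that*

$$\mathrm{KL}(Q\,\|\,P_0)\le n'\varepsilon^2,\qquad\mathbb E_Q\,b=\tfrac12(1-L)\,n'\varepsilon\,L^B .$$

Hence $\mathbb E_Qb^2\ge\frac14(1-L)^2n'L^{2B}\cdot n'\varepsilon^2$. For fixed $L$, this matches (5) for relative entropy budgets from order one up to order $T/S$. At $\varepsilon=1$ the bias has order $(T/S)L^B$, so the order of (3) cannot be improved for all data sequences at once.

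## 5 Conclusions

Under the contraction hypothesis already used to justify buffering, the bias on data from the model grows like $\sqrt{T/S}$ rather than $T/S$. It is then a fraction $O(L^B/\sqrt S)$ of the natural size of the score, so the buffer can be chosen from the desired accuracy without reference to $T$. For finite latent spaces, a bias of linear order requires data whose relative entropy to the model is itself linear in $T/S$.

Our results assume exact message passing, and Theorem 3 concerns the small-step limit over a finite horizon. Particle error and discretization error must be added separately. We have not verified Assumption 1 for switching linear dynamical systems.

# Supplement

## A Proofs of Lemmas in Section 3

**Proof of Lemma 1.** Let $Jf=\mathbb E[f(X')\mid X]$, and let $J^*$ be its adjoint, which is given by the reverse kernel. The operator $R=J^*J$ is self-adjoint and nonnegative. For bounded Lipschitz $f$ it satisfies $\operatorname{Lip}(R^lf)\le(L_fL_b)^l\operatorname{Lip}(f)$.

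Take a bounded Lipschitz $f$ with bounded support, mean zero and unit variance, and fix a point $x_0$. Then

$$\langle f,R^lf\rangle=\mathbb E\big[f(X')\,\big(R^lf(X')-R^lf(x_0)\big)\big]\le C_f(L_fL_b)^l,$$

where $C_f$ does not depend on $l$. Jensen's inequality for the spectral measure of $f$ gives $\|Jf\|^{2l}=\langle f,Rf\rangle^l\le\langle f,R^lf\rangle$. Taking $l$-th roots and letting $l\to\infty$, we obtain $\|Jf\|^2\le L_fL_b$.

Bounded Lipschitz functions with bounded support are dense in $L^2$. The mean of an approximant can be corrected by a small multiple of one fixed such function. So the bound extends to all centered $f$ of unit variance, which proves the lemma. ∎

**Proof of Lemma 4.** Write $r^{-j}=1+\sum_{l=1}^j(1-r)r^{-l}$ and exchange the sums:

$$\sum_{j\ge0}r^{-j}x_j^2\le A^2\Big(1+\sum_{l\ge1}(1-r)r^{l}\Big)=A^2(1+r).$$

By Cauchy–Schwarz, $(\sum_{j<N}x_j)^2\le A^2(1+r)\sum_{j<N}r^j$. ∎

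**Two preliminary facts.** Put $\mathcal P_s=(u_{0:s},y_{1:s})$ and $\mathcal N_t=(u_{t:T},y_{t+1:T})$. Let $1\le a\le c\le T$ and $a-1\le s\le t\le c$. By (1), conditionally on $y_{a:c}$, the variables $\mathcal P_s,u_s,u_t,\mathcal N_t$ form a Markov chain in this order.

In Case I, let $F$ be a function of $(\mathcal P_s,y_{a:c})$ and $G$ a function of $(\mathcal N_t,y_{a:c})$. Suppose one of them is centered given $y_{a:c}$. Then

$$|\mathbb E\langle F,G\rangle|\le\Gamma L^{t-s}\|F\|\,\|G\|. \tag{A.1}$$

To see this, condition on $y_{a:c}$. The Markov property allows us to replace $F$ and $G$ by their conditional means given $u_s$ and $u_t$, respectively. Apply Assumption 1 to each coordinate, and then Cauchy–Schwarz over the coordinates and over $y_{a:c}$.

In Case II, we use that a kernel with Dobrushin coefficient $\delta$ maps a vector-valued function whose range has diameter $\Delta$ to one whose range has diameter at most $\delta\Delta$. This follows by coupling two rows of the kernel maximally. We also use that a set and its closed convex hull have the same diameter.

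**Proof of Lemma 2.** Write $H=H_k$, $t_1=(k-1)S+1$ and $t_2=kS$. The first bound is trivial if $c\ge T$, and the second is trivial if $a\le1$. In the remaining cases, truncating the window to $[1,T]$ does not change the bound being proved. We may therefore assume $1\le a\le c\le T$.

*Case I.* Let $G=\mathbb E_{a,T}H-\mathbb E_{a,c}H$. It is a function of $(\mathcal N_c,y_{a:c})$, it is centered given $y_{a:c}$, and $\|G\|^2=\mathbb E\langle G,H\rangle$. Put $x_j=\mathbb E\langle G,h_{t_2-j}\rangle$ for $0\le j<S$, and $x_j=0$ for $j\ge S$.

For $j<S$, the variable $F_j=\sum_{l=j}^{S-1}x_lh_{t_2-l}$ is a function of $\mathcal P_{t_2-j}$. Orthogonality of the scores gives $\|F_j\|^2\le\sigma^2\sum_{l\ge j}x_l^2$. By (A.1),

$$\sum_{l\ge j}x_l^2=\mathbb E\langle F_j,G\rangle\le\Gamma L^{c-t_2+j}\,\sigma\|G\|\Big(\sum_{l\ge j}x_l^2\Big)^{1/2}.$$

Thus Lemma 4 applies to $|x_j|$ with $r=L$, $N=S$ and $A=\Gamma\sigma L^{c-t_2}\|G\|$. It gives $\|G\|^2\le\sum_j|x_j|\le KL^{c-t_2}\|G\|$, which is the first bound.

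For the second, let $F=\mathbb E_{1,c}H-\mathbb E_{a,c}H$, a conditionally centered function of $(\mathcal P_{a-1},y_{a:c})$. Put $x_j=\mathbb E\langle F,h_{t_1+j}\rangle$. The variable $\sum_{l=j}^{S-1}x_lh_{t_1+l}$ is a function of $\mathcal N_{t_1+j-1}$. So (A.1) applies with $t-s=t_1-a+j$, and the same calculation gives $\|F\|\le KL^{t_1-a}$.

*Case II.* Fix $y_{a:c}$ and let $\chi(u)=\mathbb E[H\mid y_{a:c},u_c=u]$. By the Markov property, $\mathbb E_{a,T}H$ is an average of values of $\chi$. The contribution of $h_t$ to $\chi$ is the kernel from $u_c$ to $u_t$ applied to $\mathbb E[h_t\mid y_{a:c},u_t]$, whose range has diameter at most $L_U$. Hence the range of $\chi$ has diameter at most

$$\sum_{t=t_1}^{t_2}\Gamma L_UL^{c-t}=KL^{c-t_2}.$$

For the second bound, condition on $u_{a-1}$ and use the kernel from $u_{a-1}$ to $u_{t-1}$. This gives $\sum_{t=t_1}^{t_2}\Gamma L_UL^{t-a}=KL^{t_1-a}$. ∎

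**Proof of Lemma 3.** If $a\le1$ or $c\ge T$, both $\mathbb E_{a,T}F$ and $\mathbb E_{1,c}G$ are functions of $y_{a:c}$, and there is nothing to prove. Otherwise we prove the first inequality. The second follows by exchanging the two ends of the window.

*Case I.* Put $F'=F-\mathbb E_{a,c}F$ and $G'=\mathbb E_{a,T}F'$. Then $\|F'\|=[F]_{a,c}$ and $\|G'\|=[\mathbb E_{a,T}F]_{a,c}$. By (A.1) with $s=a-1$ and $t=c$,

$$\|G'\|^2=\mathbb E\langle F',G'\rangle\le\Gamma L^{c-a+1}\|F'\|\,\|G'\|.$$

*Case II.* Fix $y_{a:c}$. The values of $\mathbb E[F\mid y_{a:c},u_{a-1}]$ have diameter at most $[F]_{a,c}$. Applying the kernel from $u_c$ to $u_{a-1}$ gives $\mathbb E[F\mid y_{a:c},u_c]$, whose values therefore have diameter at most $\Gamma L^{c-a+1}[F]_{a,c}$. Finally, $\mathbb E_{a,T}F$ is an average of these values. ∎

## B Proofs for Section 4

**Proof of Lemma 6.** Let $a\le t\le c$. Given $y_{a:c}$, the pair $(x,x')=(u_{t-1},u_t)$ has density proportional to

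$$\mathcal N(x\mid0,\Sigma_\infty)\,\mathcal N(x'\mid\Phi x,\Sigma)\,p(y_{a:t-1}\mid u_{t-1}=x)\,p(y_{t:c}\mid u_t=x').$$

Given one state, the other states are Gaussian with a mean linear in it. Marginals of log-concave functions are log-concave [5], so the last two factors are log-concave.

Put $P=\Sigma_\infty^{-1}+\Phi^\top\Sigma^{-1}\Phi$ and $C=\Sigma^{-1/2}\Phi P^{-1/2}$. In the coordinates $w=P^{1/2}x$ and $w'=\Sigma^{-1/2}x'$, the density is proportional to

$$\exp\big(-\tfrac12|w|^2-\tfrac12|w'|^2+w'^\top Cw-U_1(w)-U_2(w')\big),$$

with $U_1,U_2$ convex. The law of $w'$ given $w$ is thus 1-strongly log-concave. By the Brascamp–Lieb inequality [5], it satisfies $\operatorname{Var}f\le\operatorname{Lip}(f)^2$.

For bounded Lipschitz $f$, the derivative of $\mathbb E[f(w')\mid w]$ in a unit direction $e$ is $\operatorname{Cov}(f(w'),w'^\top Ce\mid w)$. Its absolute value is at most $\operatorname{Lip}(f)\|C\|_{\mathrm{op}}$. The same argument applies to the reverse kernel. By Lemma 1, $\rho(u_{t-1},u_t)\le\|C\|_{\mathrm{op}}$.

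With $N=\Sigma^{-1/2}\Phi\Sigma_\infty^{1/2}$ we have $CC^\top=N(I+N^\top N)^{-1}N^\top$. Hence $\|C\|_{\mathrm{op}}^2=\lambda^2/(1+\lambda^2)$, and submultiplicativity completes the proof. ∎

**Proof of Proposition 1.** At $\theta=0$, the sequence $z$ is independent of $(u,v)$, and $h_t=z_tu_{t-1}$. Thus $\sigma=1$.

Given $y_{a:c}$, the states are jointly Gaussian. For $a-1\le s\le t\le c$,

$$w_t:=\operatorname{Var}(u_t\mid y_{a:c})=1-\alpha+\alpha\phi^{2(t-a+1)},\qquad\operatorname{Cov}(u_s,u_t\mid y_{a:c})=\phi^{t-s}w_s .$$

The two kernels between $u_s$ and $u_t$ are therefore Lipschitz with constants $\phi^{t-s}$ and $\phi^{t-s}w_s/w_t$. Since $1-\alpha\le w_t\le1$, Lemma 1 gives Assumption 1. The recursion $w_t=\phi^2w_{t-1}+(1-\alpha)(1-\phi^2)$ gives $w_t/w_{t-1}\ge1-\alpha(1-\phi^2)$. This yields the stated one-step constant, which is less than one because $\alpha\le1/2$.

Solving the recursion for $u_{t-1}$ shows that

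$$D_k=\sqrt{\alpha(1-\phi^2)}\sum_{t=(k-1)S+1}^{kS}z_t\sum_{1\le s<a_k}\phi^{t-1-s}v_s .$$

Terms with different $t$ are orthogonal, both within and across blocks. For $a_k\ge1$, the term with index $t$ has second moment $\alpha\phi^{2(t-a_k)}(1-\phi^{2(a_k-1)})$. As $t$ runs over the block, $t-a_k$ runs over $B,\dots,B+S-1$. Summing gives both limits. ∎

**Proof of Proposition 2.** At $\theta=0$, again $z$ is independent of $(u,v)$ and $h_t=z_tu_{t-1}$, so $L_U=2$. Given $y_{a:c}$, the mean of $u_t$ is

$$m_t=\tfrac{1-\phi}2\sum_{s=a}^t\phi^{t-s}v_s,\qquad |m_t|\le\tfrac12 .$$

For variables in $\{\pm1\}$, the Dobrushin coefficient is the absolute value of the regression slope. The forward coefficient is thus $\phi^{t-s}$. The backward coefficient is $\phi^{t-s}(1-m_s^2)/(1-m_t^2)\le\frac43\phi^{t-s}$. As in the previous proof,

$$b=\frac{1-\phi}2\sum_{k=1}^n\ \sum_{t=(k-1)S+1}^{kS}z_t\sum_{1\le s<a_k}\phi^{t-1-s}v_s .$$

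Define $Q$ as follows. The $v_t$ are independent and uniform, and given $v$ the $z_t$ are independent. If $t$ is the first index of a block $k$ with $a_k\ge2$, then $z_t$ has conditional mean $\varepsilon v_{a_k-1}$. All other $z_t$ have conditional mean zero.

Each of the $n'$ modified coordinates contributes at most its $\chi^2$ divergence, $\varepsilon^2$, to the relative entropy. Each contributes $\frac{1-\phi}2\,\varepsilon\phi^B$ to $\mathbb E_Q\,b$, through the term $s=a_k-1$. All other terms have mean zero. ∎
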